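# Knowledge of Composable Resources: Decidability and Undecidability in ERL\* without Separating Connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epistemic resource logic ERL\* of Galmiche, Kimmel and Pym, each agent's indistinguishability relation is compatible with the composition of resources. We ask how much of this structure can be detected without the separating connectives. We show that it is undecidable whether a formula of ordinary two-agent epistemic logic, of modal depth one, holds throughout some compatible model. We then classify satisfiability at a single resource, in the fragment that retains the unit constant, for two or more agents and local resources with no prescribed composites. With two agents and no local resource other than the unit, the fragment has the exponential model property and is NEXPTIME-complete. In every other case it is undecidable, and so is its finite satisfiability problem. The positive result rests on a filtration that constructs a new composition from a chain of idempotent ultrafilters.

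## 1 Introduction

Logics of resource describe systems whose states can be put together. In the semantics of the bunched logic BI [21] and of its Boolean variant BBI, worlds form a partial commutative monoid $(R,\bullet,e)$. The separating connectives $*$ and $-\!\!*$ quantify over decompositions and extensions of a world, and in BBI the constant $\mathrm I$ names the unit. Epistemic logic instead equips the worlds with an equivalence relation $\sim_a$ for each agent $a$. The two semantics were combined in [7], and then by Galmiche, Kimmel and Pym [10], whose logic ERL indexes the epistemic modalities by local resources.

The access-control examples of [10] are developed in a variant, ERL\*, whose models are *compatible*: if $r\sim_a r'$ and $r\bullet s$ is defined, then $r'\bullet s$ is defined and $r\bullet s\sim_a r'\bullet s$. A security policy is represented by formulae that must hold throughout a model.

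Both logics contain BBI, which is undecidable [6, 17, 18]. Recent work extends this to many associative modal logics [16] and to BI itself [9]. All these proofs use a binary multiplicative connective, whereas many of the policy formulae of [10] contain none. We therefore ask: *once $*$ and $-\!\!*$ are removed from ERL\*, how much of the monoid can knowledge still detect?* We know of no earlier treatment of this question.

At first sight the answer is nothing, since the valid formulae built from letters, Boolean connectives and knowledge operators are just those of multi-agent S5. However, that is only because the unit can be placed out of every agent's sight. A policy constrains the unit as it does any other resource, and $\mathrm I$ refers to it directly. Assuming that no composites of local resources are prescribed, we prove the following.

- With two or more agents, consistency of a policy is undecidable, even for formulae of modal depth one that contain neither $\mathrm I$ nor local resources (Theorem 1).
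- With $\mathrm I$, satisfiability is undecidable for three agents, and also for two agents with one local resource besides $e$ (Theorem 2).
- With $\mathrm I$, two agents and no further local resource, satisfiability is NEXPTIME-complete, and models of exponential size suffice (Theorem 3).

The closest earlier results concern products of modal logics. Satisfiability for $\mathrm{S5}^2$ is NEXPTIME-complete [20], while $\mathrm{S5}^3$ is undecidable [19], as is every logic between $\mathrm K^3$ and $\mathrm{S5}^3$ [15]. Our logics are not products, since their knowledge operators do not commute. We do use [20] for one lower bound.

Compatibility with a fixed resource resembles the no-learning condition of Halpern and Vardi [13], and Section 5.2 follows their idea of laying out one axis of a grid by knowledge and the other by time. Our use of $\mathrm I$ is a form of the spy-point technique [3]. The rigidity argument of Section 4 is akin to the frozen graph homomorphisms of [5]. The filtration was suggested by Stong's analysis of finite H-spaces [22], and it uses a standard construction of idempotent ultrafilters [2, 11].

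In Section 2 we recall the semantics, and in Section 3 we establish some properties of compatible models. Section 4 treats policies, and Section 5 gives the undecidable cases of satisfiability. In Section 6 we develop the filtration. Two of its lemmas are proved in the appendix.

## 2 The logic ERL\* without separation

A *signature* consists of a finite set $A$ of agents and a finite set $Res$ of local resources containing $e$. In [10], $Res$ also carries a partial composition. Throughout, we take this to be defined only when one argument is $e$. The *separation-free* formulae are

$$\phi ::= \mathrm p \mid \top \mid \mathrm I \mid \neg\phi \mid \phi\wedge\phi \mid \mathbf L_a^s\phi \mid \mathbf M_a^s\phi \qquad (a\in A,\ s\in Res),$$

with the other Boolean connectives defined as usual.

**Definition 1 (Model).** A *model* consists of

- a partial commutative monoid $(R,\bullet,e)$ with $Res\subseteq R$, in which no composite of two members of $Res\setminus\{e\}$ lies in $Res$,
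- an equivalence relation $\sim_a$ on $R$ for each $a\in A$, and
- a valuation $V$ of the propositional letters in $\wp(R)$.

It is *compatible* if, for all $a\in A$ and $r,r',s\in R$, whenever $r\sim_a r'$ and $r\bullet s$ is defined, $r'\bullet s$ is defined and $r\bullet s\sim_a r'\bullet s$.

Here $s$ ranges over all of $R$, as it does in the tableau rule $\langle c_a\rangle$ and the joint-access example of [10]. We often write $rs$ for $r\bullet s$.

**Definition 2 (Satisfaction).** Letters and Boolean connectives are interpreted classically, and

- $r\models\mathrm I$ iff $r=e$;
- $r\models\mathbf L_a^s\phi$ iff $rs$ is undefined or $r'\models\phi$ for all $r'\sim_a rs$;
- $r\models\mathbf M_a^s\phi$ iff there is $r'$ such that $r's$ is defined, $r\sim_a r's$ and $r's\models\phi$.

A formula is *(finitely) satisfiable* if it holds at some resource of some (finite) compatible model. It is *valid* if its negation is not satisfiable. It is a *consistent policy* if it holds at every resource of some compatible model.

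We write $\mathbf K_a$ for $\mathbf L_a^e$, and $\Diamond_a$ for its dual, which is equivalent to $\mathbf M_a^e$. A formula is *epistemic* if these are its only modalities, and *purely epistemic* if it also omits $\mathrm I$.

The semantics is first-order definable, so satisfiability and policy consistency are in $\Pi^0_1$.

## 3 Some properties of compatible models

For a word $w=a_1\cdots a_k$ over $A$, let $N_w$ be the set of endpoints of paths
$$e=x_0\sim_{a_1}x_1\sim_{a_2}\cdots\sim_{a_k}x_k .$$
The *distance* between two resources is the least length of a path joining them, with any choice of agents. The truth of an epistemic formula of modal depth $m$ at $r$ depends only on the ball of radius $m$ about $r$.

**Lemma 1.** *In a compatible model, every member of $N_w$ is composable with every resource, and $N_w$ is a submonoid.*

*Proof.* The composite $ey$ is defined for all $y$, and compatibility propagates definedness along a path. If $(x_j)$ and $(y_j)$ are paths for $w$, then so is $(x_jy_j)$, since $x_{j-1}y_{j-1}\sim_{a_j}x_jy_{j-1}\sim_{a_j}x_jy_j$. ∎

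For example, $\mathrm I\wedge\Diamond_a\mathbf K_b\mathrm p\to\mathbf K_b\Diamond_a\mathrm p$ is valid, because $x\in N_a$ and $y\in N_b$ give $x\sim_b xy\sim_a y$.

**Lemma 2.** *Enlarging the signature does not affect whether a formula is satisfiable or finitely satisfiable. For a formula without $\mathrm I$, it does not affect whether the formula is a consistent policy.*

*Proof.* A model for the larger signature is also one for the smaller. Conversely, give each new agent the identity relation. Let $S$ consist of $e$ and the new local resources, with only the compositions involving $e$ defined. Form the partial monoid $R\times S$, identifying $x\in R$ with $(x,e)$ and $s\in S$ with $(e,s)$. Put $(x,s)\sim_a(x',s')$ iff $x\sim_a x'$ and $s=s'$, and take the valuation from the first component.

This model is compatible. By induction, an old formula holds at $(x,e)$ iff it held at $x$. If it omits $\mathrm I$, the same is true at every $(x,s)$. ∎

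**Proposition 1.** *Let $Res=\{e\}$, and consider a multi-agent S5 Kripke model with a distinguished world $e$.*

1. *Defining only the compositions involving $e$ gives a model. It is compatible if every class of $e$ is a singleton.*
2. *If there is just one agent, some composition with unit $e$ gives a compatible model.*

*Proof.* Part 1 is immediate. For part 2, order the worlds linearly so that $e$ is least and the classes are intervals, and let composition be $\max$. ∎

So without compatibility, or with one agent, epistemic formulae behave as in S5 with a nominal, and ordinary filtration decides both of our problems. Also, adjoining an isolated unit shows that a purely epistemic formula is satisfiable iff it is S5-satisfiable. With $\mathrm I$ and two agents, however, there are new laws of every depth.

**Proposition 2.** *If $|A|\ge2$, the valid epistemic formulae cannot be derived by modus ponens, necessitation and substitution from any set of valid epistemic formulae of bounded modal depth.*

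*Proof.* Write $\Diamond$ for $\Diamond_a\Diamond_b$. We claim that
$$\varepsilon_k:\quad \mathrm I\wedge\Diamond^k\mathrm p\wedge\Diamond^k\mathrm q\to\Diamond^k(\mathrm p\wedge\Diamond^{k+1}\mathrm q)$$
is valid for $k\geq 1$. Indeed, two paths $(x_j)$ and $(y_j)$ for $(ab)^k$ give a path of length $2k+1$,
$$x_{2k}y_0\sim_b x_{2k-1}y_0\sim_a x_{2k-2}y_1\sim_b\cdots\sim_a x_0y_{2k-1}\sim_b x_0y_{2k}.$$

Given $m\geq 1$, put $k=2m+2$. Let $F$ be the Y-shaped frame with stem $e=x_0\sim_a x_1\sim_b\cdots\sim_b x_{2m}$ and two arms $y_{2m+1},\dots,y_{2k}$ and $z_{2m+1},\dots,z_{2k}$, each continuing the alternation. The points $x_{2m},y_{2m+1},z_{2m+1}$ form one $a$-class, and other agents have the identity relation.

A ball of radius $m$ containing $e$ lies within the stem, which is compatible under $\max$. Any other such ball occurs in the compatible model obtained by adjoining a new isolated unit to $F$. So every valid epistemic formula of depth at most $m$ holds throughout $F$ under every valuation, and the three rules preserve this property.

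The tips of the arms are at distance $4k-4m-1>2k+2$. Hence $\varepsilon_k$ fails at $e$ when $\mathrm p$ holds only at one tip and $\mathrm q$ only at the other. ∎

## 4 Consistency of policies

A *tiling system* is a finite set $T$ with binary relations $H_1,H_2$. For $G=\mathbb N$ or $G=\mathbb Z/k$, a *tiling* of $G^2$ is a map $\tau:G^2\to T$ such that
$$\tau(m,n)\,H_1\,\tau(m+1,n)\quad\text{and}\quad\tau(m,n)\,H_2\,\tau(m,n+1)$$
for all $m,n$. Existence of a tiling of $\mathbb N^2$ is $\Pi^0_1$-complete [1]. Moreover, the systems that do not tile $\mathbb N^2$ are recursively inseparable from those that tile some $(\mathbb Z/k)^2$ [12]; see also [4].

Let $g(u)$ be the agent $a$ for even $u$ and the agent $b$ for odd $u$. On $\mathbb Z/6$, let $\approx_a$ have the blocks $\{0,1\},\{2,3\},\{4,5\}$, and let $\approx_b$ have the blocks $\{1,2\},\{3,4\},\{5,0\}$. Thus $u\approx_{g(u)}u+1$.

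**Definition 3 (Tiling policy).** A *label* is a triple $(u,v,t)\in(\mathbb Z/6)^2\times T$. For $i\in\{a,b\}$, the label $(u',v',t')$ is an *$i$-neighbour* of $(u,v,t)$ if

- $u\approx_i u'$ and $v\approx_i v'$,
- $t\,H_1\,t'$ in case $(u',v')=(u+1,v)$, and
- $t\,H_2\,t'$ in case $(u',v')=(u,v+1)$.

Take a letter $\mathrm p_l$ for each label $l$. The formula $\delta_T$ says that exactly one $\mathrm p_l$ holds and that, for each $l=(u,v,t)$,
$$\mathrm p_l\to\Big(\bigwedge_{i\in\{a,b\}}\mathbf K_i\!\!\bigvee_{l'\ i\text{-neighbour of }l}\!\!\mathrm p_{l'}\Big)\wedge\Diamond_{g(u)}\bigvee_{t'}\mathrm p_{(u+1,v,t')}\wedge\Diamond_{g(v)}\bigvee_{t'}\mathrm p_{(u,v+1,t')}.$$

In an arbitrary Kripke model, nothing makes horizontal and vertical steps close up into squares. In a compatible model, composition supplies the squares, and the residues leave no freedom in labelling them.

Suppose that $\delta_T$ holds throughout a compatible model. Call the first two entries of the label of $r$ its *coordinates*, $(\xi(r),\eta(r))$, and let $(u,v)$ be those of $e$. The diamonds provide sequences $(x_m)$ and $(y_n)$, with $x_0=y_0=e$, such that

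- $x_m\sim_{g(u+m)}x_{m+1}$, and $x_m$ has coordinates $(u+m,v)$;
- $y_n\sim_{g(v+n)}y_{n+1}$, and $y_n$ has coordinates $(u,v+n)$.

By Lemma 1, every $x_my_n$ is defined.

**Lemma 3.** *The resource $x_my_n$ has coordinates $(u+m,v+n)$.*

*Proof.* By symmetry it suffices to show, by induction on $n$, that $\xi(x_my_n)=u+m$ for all $m$. This is clear for $n=0$. Assume it for $n$, put $i=g(v+n)$, and let $j$ be the other agent. Write $z_m=x_my_{n+1}$. Since $z_m\sim_i x_my_n$, we have $\xi(z_m)\approx_i u+m$.

Consider any $m$ with $g(u+m)=j$, and put $w=u+m$. Then
$$\xi(z_m)\in\{w-1,w\},\qquad \xi(z_{m+1})\in\{w+1,w+2\}.$$
Also $z_m\sim_j z_{m+1}$, so these two values lie in one $j$-block. The $j$-blocks are $\{w-2,w-1\}$, $\{w,w+1\}$ and $\{w+2,w+3\}$. Hence $\xi(z_m)=w$ and $\xi(z_{m+1})=w+1$.

Every positive index occurs in such a pair $m,m+1$. Finally, $z_0=y_{n+1}$ has first coordinate $u$. ∎

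**Theorem 1 (Policies).** *If $|A|\ge2$, it is $\Pi^0_1$-complete to decide whether a purely epistemic formula of modal depth one is a consistent policy.*

*Proof.* By Lemma 2, we may take $A=\{a,b\}$ and $Res=\{e\}$. Suppose that $\delta_T$ is a consistent policy, and let $\tau(m,n)$ be the tile in the label of $x_my_n$. We have
$$x_my_n\sim_{g(u+m)}x_{m+1}y_n,\qquad x_my_n\sim_{g(v+n)}x_my_{n+1}.$$
By Lemma 3 and the neighbour conditions, $\tau$ is a tiling.

Conversely, let $\tau$ tile $\mathbb N^2$. Take $R=\mathbb N^2$ under componentwise $\max$. Let $\sim_a$ be the kernel of $(m,n)\mapsto(\lfloor m/2\rfloor,\lfloor n/2\rfloor)$, and $\sim_b$ that of $(m,n)\mapsto(\lceil m/2\rceil,\lceil n/2\rceil)$. Both maps preserve $\max$, so the model is compatible.

Label $(m,n)$ by $(m\bmod6,\ n\bmod6,\ \tau(m,n))$. Within an $i$-class, each coordinate varies by at most one and stays in one $i$-block, so the labels are $i$-neighbours. The diamonds are witnessed by $(m+1,n)$ and $(m,n+1)$. ∎

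The extraction of the tiling does not use associativity, in contrast with [9, 16, 17]. It also uses only resources connected to $e$. So if common knowledge $\mathbf C$ of $a$ and $b$ is added to the language, satisfiability of $\mathrm I\wedge\mathbf C\delta_T$ is undecidable too.

## 5 Satisfiability in the presence of the unit

A formula evaluated at one resource sees only a bounded distance, so the long paths of Section 4 are no longer available. We give two other ways of obtaining a grid.

### 5.1 Three agents

Let $A=\{a,b,c\}$ and $Res=\{e\}$. For $i\in A$ and $t\in T$, put
$$[i{:}t]=\mathbf K_i\Big(\mathrm p_{i,t}\wedge\bigwedge_{t'\ne t}\neg\mathrm p_{i,t'}\Big).$$
Write $f_i(r)=t$ when $r\models[i{:}t]$. This defines a partial function that is constant on $i$-classes. For $\{i,j,k\}=A$ and $Z\subseteq T^2$, put
$$\sigma(i,j,Z)=\mathbf K_i\Diamond_j\Big(\Diamond_i\Diamond_j\mathrm I\wedge\mathbf K_k\bigvee_{(t,t')\in Z}([j{:}t]\wedge[i{:}t'])\Big),$$
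$$\theta_T=\mathrm I\wedge\sigma(a,b,=)\wedge\sigma(b,a,H_1)\wedge\sigma(c,b,=)\wedge\sigma(b,c,H_2).$$

**Lemma 4.** *If $\theta_T$ is satisfiable, then $T$ tiles $\mathbb N^2$. If $T$ tiles $G^2$, then $\theta_T$ holds in a compatible model on the additive monoid $G^3$.*

*Proof.* Suppose that $e\models\sigma(i,j,Z)$ and $x\in N_i$. There are $w$ and $y\in N_j$ such that $x\sim_j w\sim_i y$ and the disjunction holds throughout the $k$-class of $w$. For $z\in N_k$, compatibility gives
$$wz\sim_k w,\qquad wz\sim_j xz,\qquad wz\sim_i yz.$$
Hence $(f_j(xz),f_i(yz))\in Z$ for all $z\in N_k$.

Apply this to the first two instances of $\sigma$ in succession. For each $x\in N_a$ we obtain $x'\in N_a$ such that $f_b(xz)\,H_1\,f_b(x'z)$ for all $z\in N_c$. Likewise, the last two instances give, for each $z\in N_c$, some $z'\in N_c$ such that $f_b(xz)\,H_2\,f_b(xz')$ for all $x\in N_a$. Starting from $x_0=z_0=e$, put $x_{m+1}=x_m'$ and $z_{n+1}=z_n'$. Then $\tau(m,n)=f_b(x_mz_n)$ is a tiling.

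Conversely, let $\tau$ tile $G^2$. On $G^3$, let $\sim_a,\sim_b,\sim_c$ ignore the first, second and third coordinate, respectively. Choose the valuation so that at $(x,y,z)$
$$f_a=\tau(y,z),\qquad f_b=\tau(x,z),\qquad f_c=\tau(x,y).$$
The outer diamonds of the four instances of $\sigma$ are witnessed, in order, by
$$(x,0,0)\mapsto(x,x,0),\qquad(0,y,0)\mapsto(y+1,y,0),$$
$$(0,0,z)\mapsto(0,z,z),\qquad(0,y,0)\mapsto(0,y,y+1).\qquad∎$$

### 5.2 Two agents and a local resource

Let $A=\{a,b\}$ and $Res=\{e,s\}$. For $u\in\mathbb Z/4$ and $t\in T$, put
$$[u{:}t]=\mathbf K_{g(u)}\Big(\mathrm p_{u,t}\wedge\bigwedge_{t'\neq t}\neg\mathrm p_{u,t'}\Big),\qquad[u]=\bigvee_t[u{:}t].$$
The formula $\mathit{near}=\Diamond_a\Diamond_b\Diamond_a\mathrm I$ holds exactly on $N_{aba}$. Let $\psi$ be the conjunction, over all $u$ and $t$, of
$$[u{:}t]\to\Diamond_{g(u)}(\mathit{near}\wedge[u+1])\ \wedge\ \Big(\mathbf L_{g(u)}^s\bigvee_{t H_2t'}[u{:}t']\Big)\ \wedge\bigwedge_{(t,t')\notin H_1}\neg[u+1{:}t'],$$
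and put
$$\chi_T=\mathrm I\wedge\mathbf L_a^s\mathit{near}\wedge\Diamond_a\Diamond_b\Diamond_a[0]\wedge\mathbf K_a\mathbf K_b\mathbf K_a\psi.$$

**Lemma 5.** *If $\chi_T$ is satisfiable, then $T$ tiles $\mathbb N^2$. If $T$ tiles $\mathbb N^2$, then $\chi_T$ is satisfiable. If $T$ tiles some $(\mathbb Z/k)^2$, then $\chi_T$ is finitely satisfiable.*

*Proof.* Suppose that $e\models\chi_T$. Then $s\in N_{aba}$, and $\psi$ holds throughout $N_{aba}$. The diamonds give $x_0,x_1,\ldots\in N_{aba}$ with $x_m\models[m]$ and $x_m\sim_{g(m)}x_{m+1}$. By Lemma 1, every $x_ms^n$ lies in $N_{aba}$.

By induction on $n$, the resource $x_ms^n$ satisfies $[m{:}\tau(m,n)]$ for a unique tile $\tau(m,n)$, and $\tau(m,n)\,H_2\,\tau(m,n+1)$. Since $x_ms^n\sim_{g(m)}x_{m+1}s^n$, the latter resource satisfies both $[m{:}\tau(m,n)]$ and $[m+1{:}\tau(m+1,n)]$. Hence these two tiles are related by $H_1$.

Conversely, let $\tau$ tile $G^2$. When $G=\mathbb Z/k$, we may assume that $4$ divides $k$. Let $D$ be the disjoint union $G\cup G^2\cup\{\infty\}$. Make it a commutative monoid by adding as usual in $G$, putting $n+(m,n')=(m,n+n')$, and letting all other sums be $\infty$. Let $R\subseteq D\times D$ consist of

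- $(n,n)$ for $n\in G$,
- $((m,n),(m',n))$ for $m,m',n\in G$ with $m'=m\pm1$, and
- $(d,\infty)$ for $d\in D$.

This is a submonoid. Let $\sim_a$ be equality of first components and $\sim_b$ equality of second components, and take $s=(1,1)$, so that $ss\notin Res$. Every $(d,d')\in R$ lies in $N_{aba}$, because $e\sim_a(0,\infty)\sim_b(d,\infty)\sim_a(d,d')$.

Let $\mathrm p_{u,t}$ hold at $r$ iff the component of $r$ seen by $g(u)$ is a pair $(m,n)$ with $m\equiv u\pmod4$ and $\tau(m,n)=t$. At such an $r$, the diamond in $\psi$ is witnessed by making the other component $(m+1,n)$. Composing with $s$ changes $(m,n)$ to $(m,n+1)$, which gives the second conjunct. If $r$ also satisfies $[u+1{:}t']$, its other component must be $(m+1,n)$, so $t\,H_1\,t'$. Thus $\psi$ holds everywhere. Finally, $[0]$ holds at $((0,0),\infty)$. ∎

**Theorem 2 (Undecidability).** *Suppose that $|A|\ge3$, or that $|A|=2$ and $Res\ne\{e\}$. Then satisfiability of separation-free formulae is $\Pi^0_1$-complete, and the unsatisfiable formulae are recursively inseparable from the finitely satisfiable ones. If $|A|\ge3$, this holds already for epistemic formulae of modal depth four.*

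*Proof.* Combine Lemmas 2, 4 and 5 with the results on tilings quoted in Section 4. ∎

In particular, the finite model property fails in these cases, and the formulae true in all finite compatible models are not recursively enumerable.

## 6 A filtration method for two agents

We now take $A=\{a,b\}$ and $Res=\{e\}$. Ordinary filtration is insufficient, because the truth values of subformulae at $x$ and at $y$ do not determine those at $xy$. We refine the filtration and give the quotient a new composition.

The idea is to contract the model in stages, each time multiplying by a generic element that lies one step further from the unit. To compose two classes, we contract the more distant one up to the stage at which the nearer one has been absorbed.

### 6.1 Views and ladders

Consider a compatible model whose composition is total. A *view* of agent $i$ is a class $[x]_i$, tagged with $i$. These views form a quotient monoid $B^i$, with unit $1=[e]_i$. Two views of different agents are *adjacent*, written $p\frown q$, if they intersect. For $p,p'\in B^a$ and $q,q'\in B^b$,
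$$p\frown q\ \text{ and }\ p'\frown q'\quad\text{imply}\quad pp'\frown qq'.\tag{1}$$

Put $B^i_0=\{1\}$. Let $B^i_{k+1}$ consist of the views of $i$ adjacent to a member of $B^j_k$, where $j$ is the other agent. By (1), and since the two units are adjacent, the sets $B^i_k$ form an increasing chain of submonoids. In Sections 6.1 and 6.2 we assume that the model has *radius at most $d$*, meaning that $B^i_d=B^i$ for both agents.

**Definition 4 (Level).** For $p,p'\in B^i$, write $p\equiv_k p'$ if $pu=p'u'$ for some $u,u'\in B^i_k$. The *level* $\ell(p)$ is the least $k$ such that $p\equiv_k1$.

The relations $\equiv_k$ form an increasing chain of congruences. We have $\ell(p)\le d$, and $\ell(p)=0$ only for $p=1$. Moreover,
$$p\frown q\quad\text{implies}\quad|\ell(p)-\ell(q)|\le1.\tag{2}$$
Indeed, suppose that $pu=u'$ with $u,u'\in B^i_k$, and choose any $v\frown u$. Then $qv\frown u'$ by (1). So $v$ and $qv$ both lie in $B^j_{k+1}$, and $q\equiv_{k+1}1$.

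**Definition 5 (Ladder).** A *ladder* is a sequence $\lambda=(\lambda_0,\dots,\lambda_d)$ of resources such that $\lambda_0=e$ and $[\lambda_j]_a\frown[\lambda_k]_b$ whenever $|j-k|\le1$.

By (1), ladders form a commutative monoid $\Lambda$ under pointwise composition. For $p\in B^i$, we write $p\lambda_k$ for the view $p\cdot[\lambda_k]_i$. By induction, $[\lambda_k]_i\in B^i_k$, so $p\lambda_k\equiv_k p$.

The next two lemmas, proved in Appendix A, describe the effect of a generic ladder.

**Lemma 6.** *Let $j,k\le d$ with $|j-k|\le1$. Suppose that $p,p'\in B^a$ and $q,q'\in B^b$ satisfy $p\frown q$, $p\equiv_jp'$ and $q\equiv_kq'$. Then there is a ladder $\mu$ such that $p'\lambda_j\frown q'\lambda_k$ for every $\lambda\in\mu\Lambda$.*

**Lemma 7.** *There is an ultrafilter $\mathcal U$ on $\Lambda$ that contains every set $\mu\Lambda$ and satisfies*
$$\lim_{\lambda\to\mathcal U}\ \lim_{\mu\to\mathcal U}f(\lambda_j\mu_k)=\lim_{\lambda\to\mathcal U}f(\lambda_{\max(j,k)})$$
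*for all $j,k\le d$ and every map $f$ from $R$ to a finite set.*

Fix such an ultrafilter. "Almost all $\lambda$" will mean all $\lambda$ in some member of $\mathcal U$.

### 6.2 Profiles

Let $\kappa$ be any map from views to a finite set, and put $\kappa_k(p)=\lim_{\lambda\to\mathcal U}\kappa(p\lambda_k)$. Thus $\kappa_0=\kappa$. By Lemma 7, for each view $p$ and almost all $\lambda$,
$$\kappa_k(p\lambda_j)=\kappa_{\max(j,k)}(p)\qquad\text{for all }j,k\le d.\tag{3}$$

**Definition 6 (Profile).** The *profile* of a view $p$ is the sequence
$$\pi(p)=(\kappa_0(p),\dots,\kappa_{\ell(p)-1}(p)).$$

Its length is $\ell(p)$. Among the views of one agent, only $1$ has the empty profile, and so $\pi(p)$ determines $\kappa(p)$.

**Lemma 8.** *The profiles of each agent carry a commutative monoid structure, with the empty profile as unit, such that*
$$E=\{(\pi[x]_a,\pi[x]_b):x\in R\}$$
*is a submonoid of the product. A product in $E$ is the unit only if both factors are.*

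*Proof.* Fix an agent. For each $k$ that is the level of one of its views, we first choose a view $z_k\equiv_k1$ such that $\ell(z_k\lambda_k)=k$ for almost all $\lambda$.

If $z_k=1$ has this property, as it does for $k=0$, we take it. Otherwise $1\lambda_k\equiv_{k-1}1$ for almost all $\lambda$, and we take any $z_k$ of level $k$. For almost all $\lambda$ we then have $z_k\lambda_k\equiv_{k-1}z_k\not\equiv_{k-1}1$ and $z_k\lambda_k\equiv_k1$, as required.

By (3), for almost all $\lambda$ the profile $\pi(z_k\lambda_k)$ is the constant sequence $\zeta_k$ of length $k$ with entry $\kappa_k(z_k)$.

For a profile $\beta$ of length $k$ and for $j\le k$, define a sequence of length $k$ by
$$\rho_j\beta=\begin{cases}(\beta_j,\dots,\beta_j,\beta_{j+1},\dots,\beta_{k-1})&\text{if }j<k,\\ \zeta_k&\text{if }j=k.\end{cases}$$
If $\alpha$ is a profile of length $j\le k$, put $\alpha\circ\beta=\beta\circ\alpha=\rho_j\beta$. This is unambiguous when $j=k$.

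*Claim.* Let $p,p'$ be views of the agent, and let $j=\min(\ell(p),\ell(p'))$. There is $p''\equiv_jpp'$ such that $\pi(p)\circ\pi(p')=\pi(p''\lambda_j)$ for almost all $\lambda$.

If the two levels are equal, take $p''=z_j$, noting that $z_j\equiv_j1\equiv_jpp'$. Otherwise, say $\ell(p')=j<\ell(p)$, and take $p''=p\equiv_jpp'$. For $k\ge j$ we have $p\lambda_j\equiv_kp$, so $\ell(p\lambda_j)=\ell(p)$. Then (3) gives $\pi(p\lambda_j)=\rho_j\pi(p)$ for almost all $\lambda$. This proves the claim.

In particular, profiles are closed under $\circ$. Since $\zeta_k$ is constant, we have $\rho_j\rho_{j'}\beta=\rho_{\max(j,j')}\beta$. So any bracketing of three profiles of lengths $j\le j'\le k$, the last of them being $\beta$, evaluates to $\rho_{j'}\beta$. Thus $\circ$ is associative. The empty profile is neutral, and the length of a product is the larger of the two lengths. This also gives the last assertion of the lemma.

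It remains to show that $E$ is closed under products. Let $p\frown q$ and $p'\frown q'$, with $p,p'\in B^a$. Put
$$j=\min(\ell(p),\ell(p')),\qquad k=\min(\ell(q),\ell(q')).$$
By (2), $|j-k|\le1$. The claim gives $p''\equiv_jpp'$ and $q''\equiv_kqq'$, and (1) gives $pp'\frown qq'$. By Lemmas 6 and 7, $p''\lambda_j\frown q''\lambda_k$ for almost all $\lambda$. So for some $\lambda$ these two views intersect and have profiles $\pi(p)\circ\pi(p')$ and $\pi(q)\circ\pi(q')$. Any resource in their intersection shows that this pair lies in $E$. ∎

### 6.3 Finite models and complexity

**Theorem 3 (Two agents).** *Let $|A|=2$ and $Res=\{e\}$. Every satisfiable separation-free formula of length $n$ is satisfied in a compatible model with $2^{O(n^2)}$ resources. Satisfiability is NEXPTIME-complete.*

*Proof.* We may assume that the only modalities are $\mathbf K_a$ and $\mathbf K_b$. Let $\phi$ have modal depth $m\le n$ and hold at a resource $w$ of a compatible model.

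*Bounding the radius.* If $w$ is not within distance $m$ of $e$, then the formula obtained by replacing $\mathrm I$ with $\bot$ also holds at $w$. By ordinary filtration, it has an S5 model with $2^{O(n)}$ worlds. Adjoining an isolated unit, as in Proposition 1, gives the required model of $\phi$.

Otherwise, restrict the model to $N_{(ab)^{2m}}$. By reflexivity, this set contains every resource within distance $2m$ of $e$, so $\phi$ still holds at $w$. By Lemma 1, the restriction is total and compatible. Each of its resources is joined to $e$ by a path of length $4m$ inside it, so it has radius at most $d=4m$.

*The finite model.* Let $\Sigma$ consist of $\mathrm I$ and the subformulae of $\phi$. For a view $p$ of agent $i$, let $\kappa(p)$ be the set of formulae $\mathbf K_i\psi\in\Sigma$ that hold on $p$. For a resource $x$, put
$$\hat x=\big(\pi[x]_a,\ \pi[x]_b,\ \{\psi\in\Sigma:x\models\psi\}\big),$$
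and let $\hat R$ be the set of these triples. Each agent has at most $(d+1)2^{nd}$ profiles, so $|\hat R|=2^{O(n^2)}$. Only $\hat e$ has $\mathrm I$ in its third component.

Let $h:\hat R\to E$ be the projection. Choose a right inverse $\iota$ of $h$, with $\iota(1)\ne\hat e$ if that is possible. Declare $\hat e$ neutral, and put
$$y\bullet z=\iota(h(y)h(z))\qquad\text{for }y,z\in\hat R\setminus\{\hat e\}.$$
This composite is never $\hat e$. Indeed, if $h(y)h(z)=1$, then $h(y)=1$ by Lemma 8, so $\iota(1)\neq\hat e$. It follows that $\bullet$ is commutative and associative, and that $h$ is a homomorphism.

Let $\sim_a$ be equality of first components and $\sim_b$ equality of second components. These are kernels of homomorphisms, so we have a compatible model. Read its valuation from the third components.

We show by induction on $\psi\in\Sigma$ that $\hat x\models\psi$ iff $x\models\psi$. Only the case $\mathbf K_i\psi$ needs comment. Suppose that $x\models\mathbf K_i\psi$ and $\hat y\sim_i\hat x$. Then $\kappa[y]_i=\kappa[x]_i$, so $y\models\mathbf K_i\psi$, and hence $\hat y\models\psi$. Conversely, if $y\sim_ix$ and $y\not\models\psi$, then $\hat y\sim_i\hat x$ and $\hat y\not\models\psi$. Thus $\hat w\models\phi$.

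Guessing a model of this size and checking it places satisfiability in NEXPTIME.

*Hardness.* A bimodal formula is satisfiable in a frame of two commuting equivalence relations iff it is satisfiable in a product $U\times W$ whose relations are equality of the respective components [8]. This problem, satisfiability for $\mathrm{S5}^2$, is NEXPTIME-hard [20].

Put $\gamma=\Diamond_a\Diamond_b\mathrm I\wedge\Diamond_b\Diamond_a\mathrm I$. Obtain $\psi^\gamma$ from $\psi$ by recursively replacing each $\mathbf K_i\chi$ with $\mathbf K_i(\gamma\to\chi)$. We claim that $\psi$ is $\mathrm{S5}^2$-satisfiable iff $\mathrm I\wedge\psi^\gamma$ is satisfiable.

Suppose that $\psi$ holds at $(u,v)\in U\times W$. Order $U$ and $W$ linearly with least elements $u$ and $v$, and compose by componentwise $\max$. This is a compatible model with unit $(u,v)$, in which $\gamma$ holds everywhere.

Conversely, suppose that $e\models\psi^\gamma$ in a compatible model. Then $\psi$ holds at $e$ in the Kripke submodel defined by $\gamma$. If $x$ and $y$ satisfy $\gamma$, choose $x'\in N_b$ and $y'\in N_a$ with $x\sim_ax'$ and $y\sim_by'$. Then $x'y'\sim_ax'$ and $x'y'\sim_by'$. So $x'y'$ satisfies $\gamma$, and $x\sim_ax'y'\sim_by$. Hence the composite of the two restricted relations is universal, and they commute. ∎

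**Corollary 1.** *For signatures as in Section 2 with at least two agents, the separation-free fragment of ERL\* is decidable iff $|A|=2$ and $Res=\{e\}$.*

## 7 Conclusions

Compatibility makes composition visible to the knowledge operators through the resources that agents connect to the unit. For two agents this gives a logic that is decidable and has the finite model property, although it has no epistemic axiomatization of bounded depth. Decidability is lost on adding a third agent, a local resource or common knowledge, and on passing from satisfiability to consistency of policies.

The reductions need resources other than $e$ that compose with everything. In models where no such resource composes with itself, as with disjoint heaps, Lemma 1 shows that the unit is isolated, and the reductions do not apply.

Several questions remain. We have not treated one agent with non-trivial local resources, or consistency of policies over finite models. Nor have we considered prescribed composition tables on $Res$; the case of two agents whose local resources generate a finite monoid seems the most interesting. An explicit axiomatization of the two-agent logic would also be desirable.

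## A Filtration: proofs of lemmas

**Proof of Lemma 6.** We first note that ladders reach every view.

(†) *For $m\le d$ and $u\in B^i_m$, there is a ladder $\nu$ with $[\nu_m]_i=u$ and $\nu_m=\dots=\nu_d$.*

For $m=0$, take the constant ladder. Otherwise $u\frown v$ for some $v\in B^{i'}_{m-1}$, where $i'$ is the other agent. Take a ladder $\nu$ for $v$, choose $x\in u\cap v$, and replace $\nu_m,\dots,\nu_d$ by $x$. Since $\nu_{m-1}$ and $x$ have the same $i'$-view, the result is a ladder.

Now fix $j$ and $k$. For $p\in B^a$ and $q\in B^b$, write $p\bowtie q$ if $p\mu_j\frown q\mu_k$ for some ladder $\mu$. By (1), the same adjacency then holds for every ladder in $\mu\Lambda$. Also $\bowtie$ contains $\frown$ and is closed under componentwise multiplication. Directly from its definition, for every ladder $\nu$,
$$p\nu_j\bowtie q\nu_k\quad\text{implies}\quad p\bowtie q.\tag{4}$$

*Step 1: $u\bowtie1$ for all $u\in B^a_j$, and $1\bowtie v$ for all $v\in B^b_k$.*

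By symmetry we treat the first assertion, for $u\in B^a_m$, by induction on $m\le j$. The case $m=0$ is trivial. Otherwise, choose $v\in B^b_{m-1}$ with $u\frown v$, and apply (†) to $v$ to obtain $\nu$. Both $j$ and $k$ are at least $m-1$. So $[\nu_k]_b=v$, and $u'=[\nu_j]_a$ lies in $B^a_{m-1}$.

By induction, $u'\bowtie1$. Multiplying by $u\bowtie v$ gives $uu'\bowtie v$, which is $u\nu_j\bowtie1\nu_k$. By (4), $u\bowtie1$.

*Step 2: for $u\in B^a_j$, we have $p\bowtie q$ iff $pu\bowtie q$.*

The forward implication follows from Step 1. For the converse, use (†) to choose $\nu$ with $[\nu_j]_a=u$. Since $[\nu_k]_b\in B^b_k$, Step 1 gives $1\bowtie[\nu_k]_b$. Multiplying by $pu\bowtie q$ gives $p\nu_j\bowtie q\nu_k$, and (4) applies.

Thus $\bowtie$ is invariant under $\equiv_j$ in its first argument. Symmetrically, it is invariant under $\equiv_k$ in its second. So $p\frown q$ gives $p'\bowtie q'$. ∎

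**Proof of Lemma 7.** We use the following facts from [14, Chapters 1, 2 and 4].

- For a semigroup $S$, the ultrafilters on $S$ form a compact right topological semigroup $\beta S$. For maps $F$ from $S$ to a finite set,
$$\lim_{\mathcal V\mathcal W}F=\lim_{x\to\mathcal V}\lim_{y\to\mathcal W}F(xy).$$
- Homomorphisms of semigroups extend to homomorphisms of their ultrafilter semigroups. Subsemigroups of $S$ give closed subsemigroups of $\beta S$.
- Order the idempotents by $\mathcal V\le\mathcal W$ iff $\mathcal V\mathcal W=\mathcal W\mathcal V=\mathcal V$. Every idempotent of $\beta S$ lies above a minimal one.
- A minimal idempotent lies in the smallest ideal of $\beta S$, and therefore contains every two-sided ideal of $S$.

For $k\le d$, define $\mathrm{tr}_k:\Lambda\to\Lambda$ by $(\mathrm{tr}_k\lambda)_j=\lambda_{\min(j,k)}$. This is a homomorphism that fixes its image $\Lambda_k$ pointwise, and $\Lambda_0\subseteq\dots\subseteq\Lambda_d=\Lambda$.

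Let $\mathcal U_0$ be the principal ultrafilter at the constant ladder. For $k\ge1$, choose a minimal idempotent $\mathcal U_k$ of $\beta\Lambda_k$ below $\mathcal U_{k-1}$. Then $\mathcal U_j\mathcal U_k=\mathcal U_{\max(j,k)}$. Put $\mathcal U=\mathcal U_d$. Being minimal in $\beta\Lambda$, it contains every ideal $\mu\Lambda$.

Since $\mathcal U\le\mathcal U_k$, the image $\mathrm{tr}_k\,\mathcal U$ is an idempotent of $\beta\Lambda_k$ below $\mathrm{tr}_k\,\mathcal U_k=\mathcal U_k$. By minimality, $\mathrm{tr}_k\,\mathcal U=\mathcal U_k$.

Finally, put $F(\lambda)=f(\lambda_d)$, so that $f(\lambda_j\mu_k)=F(\mathrm{tr}_j\lambda\cdot\mathrm{tr}_k\mu)$. Then
$$\lim_{\lambda\to\mathcal U}\lim_{\mu\to\mathcal U}f(\lambda_j\mu_k)=\lim_{\mathcal U_j\mathcal U_k}F=\lim_{\mathcal U_{\max(j,k)}}F=\lim_{\lambda\to\mathcal U}f(\lambda_{\max(j,k)}).\qquad∎$$
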